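\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_p}
\newcommand{\err}{\mathcal{E}_p}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Rbold}{\boldsymbol{R}}
\newcommand{\Cbold}{\boldsymbol{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries Consistency of Augmented Quantization:\\ A Two-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Quantization splits a data set among the components of a mixture by simulating labelled points from the mixture and giving each observation the label of its nearest simulated neighbor. Its main theoretical guarantee, due to Sire et al.\ (2023), is that the expected Wasserstein error of the resulting clusters vanishes as both samples grow. We give a one-page proof that examines only two observations. They rarely select the same neighbor, so their labels become independent, and one second-moment computation yields the limiting distribution of every cluster. The proof uses no estimate on Voronoi cells and no convergence theorem for empirical measures. We also determine when ties must be broken at random, and extend the result to all components with a finite $p$-th moment.
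\end{abstract}

\section{Introduction}\label{intro}

Mixtures of Dirac and uniform distributions give readable summaries of the scenarios behind a risk event, but likelihood methods are poorly suited to fitting them. The Augmented Quantization algorithm (Sire et al., 2023) fits them by alternating between clusters and representative distributions, in the manner of $k$-means. Its clustering step, \textit{FindC}, simulates $N$ labelled points from the current mixture and copies to each of the $n$ observations the label of the closest one. This step is justified by Proposition~3 of that paper, the \emph{asymptotic clustering consistency}, which is the result we reprove.

The result is easy to believe when the components have well-separated supports, since almost every observation then recovers its own label. Consider instead the equal-weight mixture of $\mathcal U(0,1)$ and $\mathcal U(0,1/2)$. On $[0,1/2]$ the two labels have conditional probabilities $1/3$ and $2/3$, and an observation falling there is mislabelled with limiting probability $4/9$. Consistency means that these mistakes cancel. They are not independent, however: when $n$ is much larger than $N$, one simulated label is copied to many observations. The idea of our proof is that this dependence only has to be controlled for a single pair of observations, where it disappears for a simple reason: the neighbors of two distinct points converge to distinct limits.

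Section~\ref{setting} discusses earlier work and states the result. Section~\ref{steps} contains the whole proof. Two complements follow, neither of which is used in that proof: Section~\ref{toy} treats ties and Section~\ref{general} treats general mixtures. Section~\ref{summary} concludes.

\section{Clustering consistency}\label{setting}

\subsection{Challenges in nearest-neighbor labelling}

Copying labels from nearest neighbors has been studied for missing data and covariate shift (Sharpnack, 2019; Portier et al., 2023), also with Wasserstein criteria (Reygner and Touboul, 2020). Apart from Sire et al.\ (2023), these are the closest works. The dependence caused by reusing a label is commonly controlled through the masses of the Voronoi cells, whose moments or tails have to be estimated (Devroye et al., 2015; Viel et al., 2025). For consistency alone, no such estimate is needed.

Our ingredients are classical, and the contribution is their combination. The convergence of the nearest neighbor and of its conditional label distribution is the argument of Cover and Hart (1967). The reduction of an exchangeable system to two of its members is standard in the propagation of chaos (Sznitman, 1991). The final coupling is the one-scale case of the partition couplings used for empirical measures (see Fournier and Guillin, 2015). The original proof is in supplementary material that we have not been able to consult. We therefore make no line-by-line comparison with it, and we use no result of that paper.

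\subsection{Problem formulation}

Fix $p\in[1,\infty)$, and let $\W$ be the $p$-Wasserstein distance on Euclidean space $\mathbb R^m$. The representatives $\Rbold=(R_1,\dots,R_\ell)$ belong to a family $\Rcal$ of probability measures, and their mixture is $\mu=\sum_j p_jR_j$. We assume $p_j>0$, since a component of weight zero receives no observation and adds nothing to the errors below.

Let $(J_i,Y_i)_{i\ge1}$ be i.i.d., with $\prob(J_i=j)=p_j$ and $Y_i\sim R_j$ given $J_i=j$. The observations $(X_k)_{k\ge1}$ are i.i.d.\ with law $\mu$, independently of these pairs. \textit{FindC} selects
\[
I_k\in\operatorname*{arg\,min}_{1\le i\le N}\norm{X_k-Y_i}
\]
and returns $\Cbold=(C_1,\dots,C_\ell)$, where $C_j$ lists, with multiplicity, the $X_k$ such that $k\le n$ and $J_{I_k}=j$. Sire et al.\ leave ties unspecified. We break them uniformly at random, with fresh randomness for each $k$. Section~\ref{toy} shows that the choice is immaterial unless two representatives share an atom, and that some convention is necessary when they do.

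Let $n_j(A)$ be the number of points of $C_j$ in a Borel set $A$, let $n_j=n_j(\mathbb R^m)$, and let $\widehat R_j=n_j(\cdot)/n_j$ be the empirical measure of $C_j$. For an empty cluster we put $\widehat R_j=\delta_0$.

\begin{definition}[Quantization and clustering errors]
These errors are, respectively,
\[
\err(\Cbold,\Rbold):=\Big(\sum_{j=1}^{\ell}\frac{n_j}{n}\,\W(\widehat R_j,R_j)^p\Big)^{1/p},
\qquad
\err(\Cbold):=\inf_{\Rbold'\in\Rcal^\ell}\err(\Cbold,\Rbold').
\]
\end{definition}

\begin{definition}[The class $\Rcal_s$]
A probability measure is in $\Rcal_s$ if it is a convex combination of a distribution on finitely many points and a distribution with bounded support and an almost everywhere continuous density.
\end{definition}

\subsection{Main result}

\begin{proposition}[Asymptotic clustering consistency]\label{main}
Let $R_1,\dots,R_\ell\in\Rcal_s$. As $n,N\to\infty$, with no relation between $n$ and $N$,
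\[
\E\,\W(\widehat R_j,R_j)\to0\quad\text{for every }j,
\qquad\text{and}\qquad
\E\,\err(\Cbold)\le\E\,\err(\Cbold,\Rbold)\to0 .
\]
\end{proposition}

The limit for $\err(\Cbold)$ is Proposition~3 of Sire et al.\ (2023). The stronger cluster-by-cluster limit is stated in an earlier version of their paper.

\section{Proof steps}\label{steps}

Fix $j$, and let $\eta(y)=\prob(J_1=j\mid Y_1=y)$, that is, the density of $p_jR_j$ with respect to $\mu$. We use the following version. At each of the finitely many atoms of $\mu$, put $\eta(y)=p_jR_j(\{y\})/\mu(\{y\})$. Elsewhere put $\eta=f_j/(f_1+\dots+f_\ell)$, where $f_i$ is the density of the continuous part of $p_iR_i$ and $0/0=0$. At $\mu$-almost every non-atom, all the $f_i$ are continuous and their sum is positive. Hence
\begin{equation}\label{reg}
\text{$\mu$-almost every point is an atom of $\mu$ or a continuity point of $\eta$.}
\end{equation}

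\subsection{Finding the neighbors of two observations}

\begin{proposition}[Two neighbors]\label{two}
As $N\to\infty$,
\[
\text{\rm(a)}\quad \eta(Y_{I_1})\to\eta(X_1)\ \text{in probability},
\qquad\qquad
\text{\rm(b)}\quad \prob(I_1=I_2)\to0 .
\]
\end{proposition}

\begin{proof}
A set of positive $\mu$-measure almost surely contains infinitely many $Y_i$. Condition on $X_1$, which almost surely lies in the support of $\mu$. Applying this fact to the balls of rational radius around $X_1$ gives $Y_{I_1}\to X_1$ almost surely. If $X_1$ is an atom, applying it to $\{X_1\}$ gives $M_N:=\mathrm{card}\{i\le N:Y_i=X_1\}\to\infty$, so that $Y_{I_1}=X_1$ eventually. With \eqref{reg}, this proves (a).

On $\{X_1\ne X_2\}$, the points $Y_{I_1}$ and $Y_{I_2}$ have different limits, so $I_1\ne I_2$ eventually. On $\{X_1=X_2\}$, the common value is almost surely an atom, because $X_1$ and $X_2$ are independent. Given all the positions, $I_1=I_2$ then has probability $1/M_N$ as soon as $M_N\ge1$, and this tends to $0$. Dominated convergence gives (b).
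\end{proof}

\subsection{Counting the points of a cluster}

\begin{proposition}[Cluster frequencies]\label{count}
For every Borel set $A$, $n_j(A)/n\to p_jR_j(A)$ in $L^2$ as $n,N\to\infty$.
\end{proposition}

\begin{proof}
Put $c=p_jR_j(A)=\int_A\eta\,d\mu$, and define the $[-1,1]$-valued variables
\[
U_k=\one_A(X_k)\,\one_{\{J_{I_k}=j\}}-c,
\qquad
V_k=\one_A(X_k)\,\eta(Y_{I_k})-c .
\]
Neighbors are selected without looking at the labels. So, given all the positions and $I_1,I_2$, the labels $J_i$ are independent, and $J_i=j$ has probability $\eta(Y_i)$. The conditional mean of $U_1U_2$ is therefore $V_1V_2$ on $\{I_1\ne I_2\}$. Since the $U_k$ are exchangeable,
\[
\E\Big(\frac{n_j(A)}{n}-c\Big)^2
=\frac1n\,\E[U_1^2]+\frac{n-1}{n}\,\E[U_1U_2]
\le\frac1n+\big|\E[V_1V_2]\big|+2\,\prob(I_1=I_2).
\]
The last two terms do not depend on $n$. By (a), $V_1$ and $V_2$ converge in probability to $\one_A(X_1)\eta(X_1)-c$ and $\one_A(X_2)\eta(X_2)-c$. These limits are independent and centered, so $\E[V_1V_2]\to0$ by bounded convergence. The last term tends to $0$ by (b).
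\end{proof}

\subsection{Transporting a cluster to its representative}\label{transport}

\begin{proof}[Proof of Proposition~\ref{main}]
Apply Proposition~\ref{count} to $A$ and to $\mathbb R^m$, and divide. This gives $\widehat R_j(A)\to R_j(A)$ in probability, hence in $L^1$ by boundedness.

Take a ball centered at $0$, of diameter $D$, that contains the support of $\mu$. Cut it into finitely many Borel cells of diameter at most $\delta$. Couple $\widehat R_j$ and $R_j$ by matching the mass $\min\{\widehat R_j(A),R_j(A)\}$ within each cell $A$, and the remaining mass arbitrarily. The first part moves by at most $\delta$ and the second by at most $D$, so
\[
\W(\widehat R_j,R_j)^p\le\delta^p+D^p\sum_{A}\big|\widehat R_j(A)-R_j(A)\big| .
\]
Take expectations, let $n,N\to\infty$, and then let $\delta\to0$. We get $\E[\W(\widehat R_j,R_j)^p]\to0$, and so $\E\,\W(\widehat R_j,R_j)\to0$. Finally, $\err(\Cbold)\le\err(\Cbold,\Rbold)\le\sum_j\W(\widehat R_j,R_j)$.
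\end{proof}

\section{Toy problem for tie-breaking}\label{toy}

Take $R_1=\frac12(\delta_0+\delta_1)$ and $R_2=\frac12(\delta_0+\delta_{-1})$, with equal weights and $\Rcal=\{R_1,R_2\}$. Suppose that ties go to the smallest index. Once the three atoms have been simulated, all the observations at $0$ join the same cluster. The other cluster then consists only of the observations at $1$, or only of those at $-1$. Its weight tends to $1/4$, and its distance to either representative is at least $2^{-1/p}$. Thus $\liminf\E\,\err(\Cbold)\ge8^{-1/p}$, and consistency fails under this rule.

Shared atoms are the only obstruction.

\begin{proposition}[Arbitrary tie-breaking]\label{ties}
If $R_1,\dots,R_\ell\in\Rcal_s$ and no two of them share an atom, then Proposition~\ref{main} holds for every measurable tie-breaking rule.
\end{proposition}

\noindent See Appendix~\ref{app_ties} for the proof.

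\section{Application to general mixtures}\label{general}

The form of the measures in $\Rcal_s$ was used twice: continuity gave Proposition~\ref{two}(a), and bounded support gave a finite $D$. The first use can be replaced by an inequality of Stone (1977), and the second by a truncation. The conclusion therefore does not depend on the details of the definition of $\Rcal_s$.

\begin{proposition}[General representatives]\label{gen}
Proposition~\ref{main} holds for arbitrary probability measures $R_j$ with bounded support. If the $R_j$ only have finite $p$-th moments, then $\E\,\err(\Cbold)\le\E\,\err(\Cbold,\Rbold)\to0$ still holds.
\end{proposition}

\noindent Appendix~\ref{app_gen} gives the proof, including that of Stone's inequality. This covers Gaussian mixtures. It also covers the products of Dirac and uniform marginals that Sire et al.\ use for sensitivity analysis. When both kinds of marginal occur, such a product has neither atoms nor a density on $\mathbb R^m$.

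\section{Summary and perspectives}\label{summary}

The consistency of \textit{FindC} rests on two facts: an observation and its neighbor have asymptotically the same conditional label distribution, and two observations rarely share a neighbor. A second moment turns these facts into convergence of frequencies, and a finite partition turns that into Wasserstein convergence. In practice, ties should be broken separately for each observation whenever representatives may share an atom.

The argument gives no rate in $N$, for which one would need a quantitative form of Proposition~\ref{two}. Like the original statement, it concerns one clustering step run with the true mixture, and does not address the convergence of the full algorithm.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Azadkia, M., and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Annals of Statistics}, 49, 3070--3102.
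\item Cover, T., and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13, 21--27.
\item Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Devroye, L., Gy\"orfi, L., Lugosi, G., and Walk, H. (2015). On the measure of Voronoi cells. arXiv:1512.04267.
\item Fournier, N., and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162, 707--738.
\item Portier, F., Truquet, L., and Yamane, I. (2023). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.
\item Reygner, J., and Touboul, A. (2020). Reweighting samples under covariate shift using a Wasserstein distance criterion. arXiv:2010.09267.
\item Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.
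\item Sire, C., Rulli\`ere, D., Le Riche, R., Rohmer, J., Richet, Y., and Pheulpin, L. (2023). Augmented Quantization: Mixture models for risk-oriented sensitivity analysis. arXiv:2309.08389. Earlier version titled \emph{Augmented quantization: a general approach to mixture models}.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5, 595--620.
\item Sznitman, A.-S. (1991). Topics in propagation of chaos. In \emph{Lecture Notes in Mathematics} 1464, 165--251. Springer.
\item Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
\end{list}

\appendix

\section{Proof of Proposition~\ref{ties}}\label{app_ties}

With probability tending to $1$ as $N\to\infty$, every atom of $\mu$ occurs among $Y_1,\dots,Y_N$. On this event, all the nearest neighbors of $X_k$ almost surely lie at a single location. Indeed, if $X_k$ is an atom, that location is $X_k$. Otherwise $X_k$ comes from the part of $\mu$ that has a density, and it avoids the hyperplanes bisecting two distinct simulated locations.

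Almost surely, several $Y_i$ coincide only at an atom, and by hypothesis they then carry the same label. All tie-breaking rules therefore give the same clusters on this event. Off the event, every error is at most the diameter $D$ of Section~\ref{transport}. \qed

\section{Proof of Proposition~\ref{gen}}\label{app_gen}

\subsection{Removing continuity}

Let $\eta$ be any $[0,1]$-valued Borel density of $p_jR_j$ with respect to $\mu$. The proofs of $Y_{I_1}\to X_1$ and of Proposition~\ref{two}(b) are valid for every $\mu$, so only (a) needs a new argument. We follow Stone (1977); see also Devroye et al.\ (1996, Chapter~5) and, for random ties, Azadkia and Chatterjee (2021).

Put $Y_0=X_1$. For distinct $a,b\in\{0,\dots,N\}$, let $w_{ab}$ be the probability, given the positions, that $b$ is selected as the nearest neighbor of $Y_a$ among the other $N$ points. We claim that
\[
\sum_{a=1}^N w_{a0}\le 3^m+1 .
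\]
If $s\ge1$ of the indices $a\ge1$ satisfy $Y_a=Y_0$, each has $w_{a0}=1/s$, and together they contribute $1$. Any two of the remaining indices $a\neq a'$ with $w_{a0},w_{a'0}>0$ satisfy
\[
\norm{Y_a-Y_{a'}}\ge\max\{\norm{Y_a-Y_0},\norm{Y_{a'}-Y_0}\},
\]
so they subtend an angle of at least $\pi/3$ at $Y_0$. The open balls of radius $1/2$ around the unit vectors $(Y_a-Y_0)/\norm{Y_a-Y_0}$ are thus disjoint, and they lie in a ball of radius $3/2$. By volume there are at most $3^m$ such indices, which proves the claim.

Exchanging $Y_0$ and $Y_a$ now gives, for every Borel $g\ge0$,
\[
\E\,g(Y_{I_1})=\sum_{a=1}^N\E[w_{0a}\,g(Y_a)]=\sum_{a=1}^N\E[w_{a0}\,g(Y_0)]\le(3^m+1)\int g\,d\mu .
\]
Taking $g=|\eta-h|$ with $h$ bounded and continuous, we obtain
\[
\E|\eta(Y_{I_1})-\eta(X_1)|\le(3^m+2)\int|\eta-h|\,d\mu+\E|h(Y_{I_1})-h(X_1)| .
\]
The last term tends to $0$, and such functions $h$ are dense in $L^1(\mu)$. This proves (a), so Proposition~\ref{count} holds for arbitrary representatives. When their supports are bounded, Section~\ref{transport} applies unchanged.

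\subsection{Removing boundedness}

For $r>0$, let $T(x)=x\,\one_{\{\norm{x}\le r\}}$, and write $T_\#\nu$ for the image of a measure $\nu$ under $T$. Coupling $x$ with $T(x)$, and using the triangle and Minkowski inequalities, we get
\begin{align*}
\err(\Cbold,\Rbold)\le{}&\Big(\frac1n\sum_{k=1}^n\norm{X_k}^p\one_{\{\norm{X_k}>r\}}\Big)^{1/p}
+\sum_j\W(T_\#\widehat R_j,T_\#R_j)\\
&+\sum_j\Big(\int_{\norm{x}>r}\norm{x}^p\,dR_j\Big)^{1/p}.
\end{align*}
For fixed $r$, the second term tends to $0$ in mean by the argument of Section~\ref{transport}, with Proposition~\ref{count} applied to the sets $T^{-1}(A)$. By Jensen's inequality, the first term has mean at most $(\int_{\norm{x}>r}\norm{x}^p\,d\mu)^{1/p}$. This bound and the third term are independent of $n$ and $N$, and both tend to $0$ as $r\to\infty$. \qed

\end{document}
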